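# A Short Existence Proof for Quasi-Equilibrium Problems with Trifunctions

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence theorem of Inoan and Kolumbán for quasi-equilibrium problems with trifunctions, under their pseudomonotonicity, convexity, continuity and coercivity assumptions. If there is no solution, a finite covering reduces the problem to a single polytope, on which Brouwer's fixed point theorem gives a contradiction. No intersection lemma of KKM type is used.

*Keywords:* Quasi-equilibrium problem, trifunction, pseudomonotonicity, Brouwer's fixed point theorem.

*2020 Mathematics Subject Classification:* 47J20, 47H10

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space $V$. For a bifunction $f: C\times C\to\mathbb R$, the equilibrium problem asks for a point $\bar u\in C$ with $f(\bar u,v)\ge 0$ for all $v\in C$. The basic existence theorem is due to Ky Fan [7], and Brézis, Nirenberg and Stampacchia [1] relaxed its continuity and compactness requirements.

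Inoan and Kolumbán [8] carried this theory over to functions of three variables and to constraints that depend on the unknown. Their data are a function $F: C\times C\times C\to\mathbb R$ and two mappings $S_1,S_2: C\to 2^C$ with nonempty values. They consider the problem

$$(P)\qquad \text{find } \bar u\in S_1(\bar u) \text{ with } F(\bar u,v,\bar u)\ge 0 \text{ for all } v\in S_2(\bar u),$$

together with its dual

$$(DP)\qquad \text{find } \bar u\in S_1(\bar u) \text{ with } F(\bar u,v,v)\ge 0 \text{ for all } v\in S_2(\bar u).$$

Their main result [8, Theorem 3.3] states that (P) is solvable under the assumptions (H1)–(H10) recalled in Section 3, for $C$ closed and $V$ locally convex.

The proof in [8] quotes an extension of the Brézis–Nirenberg–Stampacchia intersection lemma to transfer-closed valued mappings ([8, Lemma 2.8]; see [6], [10]). Lemmas of this type are usually proved by solving a KKM problem on every finite-dimensional section and then passing to a cluster point of the solutions. To apply the lemma, one introduces two set-valued mappings and verifies the KKM property, transfer closedness, and an identity for closures of intersections along segments.

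We prove the theorem directly from Brouwer's fixed point theorem. If (P) has no solution, then each point is ruled out as a solution of (DP) by some test point. Assumption (H9) says that one segment contains test points for a whole neighbourhood. By compactness and coercivity, one polytope contains test points for all of $C$, and a fixed point in this polytope gives a contradiction. Thus the intersection lemma, the family of finite-dimensional solutions behind it, and the closure identity are not needed.

The individual tools are known. The passage between (DP) and (P) is Minty's argument [11], as adapted in [8, Proposition 3.2]. The continuous mapping built from a partition of unity is Browder's [3]. Defining the test points separately on and off the fixed point set of the constraint mapping is standard; see the finite-dimensional argument of Castellani, Giuli and Pappalardo [4, Theorem 3.1]. Our choice of the polytope is an open-cover counterpart of the compactness argument in [1], and Reny [12] collects finitely many deviations in a game in a similar way. Fixed point theorems under hypotheses like those of [1] were obtained by Chowdhury and Tan [5]. None of these results is assumed below.

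Section 2 fixes the terminology. Section 3 contains the proof, followed by an example showing the roles of Brouwer's theorem and of the assumptions (H8) and (H9).

## 2. Definitions and auxiliary results

We write $\operatorname{Fix}S_1=\{u\in C\mid u\in S_1(u)\}$ and $S_2^{-1}(v)=\{u\in C\mid v\in S_2(u)\}$. The segments $[u,v]$ and $]u,v]$ consist of the points $(1-t)u+tv$ with $t\in[0,1]$ and $t\in\,]0,1]$, respectively.

A *polytope* is the convex hull $\operatorname{co}A$ of a nonempty finite set $A$. Since $V$ is Hausdorff, a polytope is compact, and its topology is given by any Euclidean norm on its linear span.

**Definition 2.1.** ([8]) A function $h: C\to\mathbb R$ is *0-explicitly quasiconvex* if, for all $u,v\in C$ and $z=(1-t)u+tv$ with $0<t<1$,

$$h(z)\le\max\{h(u),h(v)\},$$

and the inequality is strict whenever $h(u)\ne h(v)$ and $h(z)\ge 0$.

The only existence theorem that we use is the following.

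**Lemma 2.2.** (Brouwer [2]) *Every continuous mapping of a polytope into itself has a fixed point.*

## 3. Main result

For $u\in C$, define the set of test points that rule out $u$ by

$$R(u)=\begin{cases}\{v\in S_2(u)\mid F(u,v,v)<0\}, & \text{if } u\in S_1(u),\\[2pt] S_2(u), & \text{if } u\notin S_1(u).\end{cases}$$

Thus

$$w\notin R(y)\iff w\notin S_2(y),\ \text{ or }\ \big(y\in S_1(y)\text{ and }F(y,w,w)\ge 0\big).\tag{1}$$

In the notation of [8], this condition reads $y\in\Gamma(w)$. The following assumptions are those of [8], with (1) used to abbreviate (H8) and (H9).

- **(H1)** If $u\in S_1(u)$, $v\in S_2(u)$ and $F(u,v,u)\ge0$, then $F(u,v,v)\ge 0$.
- **(H2)** (a) For each $u\in C$, the set $S_2(u)$ is convex and contained in $S_1(u)$.
  (b) If $u\in S_1(u)$ and $v\in S_2(u)$, then $]u,v]\subseteq S_2(u)$.
- **(H3)** $\operatorname{Fix}S_1$ is closed.
- **(H4)** $S_2^{-1}(v)$ is open in $C$ for each $v\in C$.
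- **(H5)** For all $u,w\in C$, the function $F(u,\cdot,w)$ is 0-explicitly quasiconvex.
- **(H6)** For all $u,w\in C$, we have $F(u,u,w)\le 0=F(u,u,u)$.
- **(H7)** For all $u,v\in C$, if $F(u,v,z)\ge0$ for every $z\in\,]u,v]$, then $F(u,v,u)\ge 0$.
- **(H8)** Let $D\subseteq C$ be a polytope, and let $u,v\in D$ satisfy $v\in S_2(u)$ and $F(u,v,v)<0$. Then there is $v'\in D$ such that every net $(u_i)$ in $D$ with $v'\notin R(u_i)$ for all $i$ eventually stays outside some neighbourhood of $u$.
- **(H9)** Let $u,v\in C$ satisfy $v\in S_2(u)$ and $F(u,v,v)<0$. Then every net $(u_i)$ in $C$ with $w\notin R(u_i)$ for all $i$ and all $w\in[u,v]$ has a subnet lying outside some neighbourhood of $u$.
- **(H10)** For some nonempty compact set $K\subseteq C$ and some $v_0\in C$, every $u\in C\setminus K$ satisfies $v_0\in S_2(u)$ and $F(u,v_0,v_0)<0$.

**Proposition 3.1.** *Assume that $S_2$ has nonempty values and that (H2) and (H5)–(H7) hold. If $u\in C$ does not solve (P), then $R(u)\neq\emptyset$.*

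**Proof.** If $u\notin S_1(u)$, then $R(u)=S_2(u)\ne\emptyset$. Otherwise $F(u,v,u)<0$ for some $v\in S_2(u)$. By (H7) there is $z\in\,]u,v]$ with $F(u,v,z)<0$, and $z\in S_2(u)$ by (H2)(b).

Put $h=F(u,\cdot,z)$. Then $h(v)<0$, and $h(u)\le0$ by (H6). Suppose that $h(z)\ge 0$. Then $z\neq v$, and quasiconvexity forces $h(u)=0\ne h(v)$. The strict inequality in (H5) now gives $h(z)<0$, a contradiction. Hence $F(u,z,z)=h(z)<0$, that is, $z\in R(u)$. $\square$

**Proposition 3.2.** *Assume (H3), (H4), (H8) and (H9), and let $u\in C$ and $v\in R(u)$.*

(a) *We have $R(y)\cap[u,v]\ne\emptyset$ for all $y\in C$ in some neighbourhood of $u$.*

(b) *If a polytope $D\subseteq C$ contains $u$ and $v$, then there is $v'\in D$ such that $v'\in R(y)$ for all $y\in D$ in some neighbourhood of $u$.*

**Proof.** If $u\notin S_1(u)$, then $S_2^{-1}(v)\setminus\operatorname{Fix}S_1$ is a neighbourhood of $u$ in $C$, by (H3) and (H4). Each of its points $y$ satisfies $v\in R(y)$, which gives both assertions.

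If $u\in S_1(u)$, then $v\in S_2(u)$ and $F(u,v,v)<0$. Were (a) false, some net in $C$ with $R(u_i)\cap[u,v]=\emptyset$ would converge to $u$, contrary to (H9). Were (b) false for the point $v'$ given by (H8), some sequence in $D$ with $v'\notin R(u_i)$ would converge to $u$, contrary to (H8). $\square$

**Theorem 3.3.** (Inoan and Kolumbán [8]) *Let $C$ be a nonempty convex subset of a real Hausdorff topological vector space, let $F: C\times C\times C\to\mathbb R$, and let $S_1,S_2: C\to2^C$ have nonempty values. If (H1)–(H10) hold, then (P) has a solution.*

**Proof.** Suppose that (P) has no solution. By Proposition 3.1, all the sets $R(u)$ are nonempty.

By Proposition 3.2(a) and the compactness of $K$, there are sets $N_1,\dots,N_m$, open in $C$ and covering $K$, and segments $[u_k,v_k]\subseteq C$ such that $R(y)$ meets $[u_k,v_k]$ for every $y\in N_k$. For $y\in C\setminus K$ we have $v_0\in R(y)$, by (H10). Therefore the polytope

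$$D=\operatorname{co}\{v_0,u_1,v_1,\dots,u_m,v_m\}\subseteq C$$

meets $R(y)$ for every $y\in C$.

In particular, Proposition 3.2(b) applies at every point of $D$. Fix a Euclidean norm on the span of $D$. Since $D$ is compact, there are open balls $B(x_j,r_j)$ covering $D$ and points $w_j\in D$, $j=1,\dots,n$, such that

$$w_j\in R(y)\quad\text{for all } y\in D\cap B(x_j,r_j).\tag{2}$$

For $y\in D$ put

$$\lambda_j(y)=\max\{0,\ r_j-\|y-x_j\|\},\qquad g(y)=\frac{\sum_{j=1}^n\lambda_j(y)\,w_j}{\sum_{j=1}^n\lambda_j(y)}.$$

The denominator is positive, so $g$ maps $D$ continuously into itself. By Lemma 2.2 it has a fixed point $z$.

Let $J=\{j\mid\lambda_j(z)>0\}$. Then $z$ is a convex combination of the points $w_j$, $j\in J$, which belong to $R(z)\subseteq S_2(z)$ by (2). Hence $z\in S_2(z)\subseteq S_1(z)$, by (H2)(a). For $j\in J$, the definition of $R(z)$ now gives $F(z,w_j,w_j)<0$, and so $F(z,w_j,z)<0$ by (H1). Finally, (H6) and (H5) yield

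$$0=F(z,z,z)\le\max_{j\in J}F(z,w_j,z)<0,$$

a contradiction. $\square$

**Remark 3.4.** (i) The closedness of $C$ and the local convexity of $V$, which are assumed in [8], were not used.

(ii) Nonempty values are a standing assumption in [8, Section 1]. The proof needs only that $S_2(u)\neq\emptyset$ for $u\notin\operatorname{Fix}S_1$. It therefore also allows $S_2$ to be empty at a fixed point of $S_1$, as happens in [8, Example 3.5].

**Example 3.5.** Let $V$ be a real Hilbert space with its weak topology, and let $C$ be its closed unit ball. For an arbitrary mapping $\phi: C\to C$, put

$$S_1(u)=S_2(u)=C,\qquad F(u,v,w)=\langle u-\phi(u),\,v-u\rangle .$$

Then (H1)–(H7) hold, and (H10) holds with $K=C$. Taking $v=\phi(u)$ shows that the solutions of (P) are exactly the fixed points of $\phi$.

(i) If $V=\mathbb R^d$ and $\phi$ is continuous, then (H8) and (H9) hold by continuity. So Theorem 3.3 in turn implies Brouwer's theorem.

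(ii) Let $V=\ell^2$ and $\phi(x)=\big(\sqrt{1-\|x\|^2},x_1,x_2,\dots\big)$, the familiar variant of Kakutani's example [9]. This mapping is norm continuous, so (H8) holds with $v'=v$. It has no fixed point. Thus (H9), which produces the polytope, cannot be omitted.

(iii) Let $V=\mathbb R$, with $\phi=1$ on $[-1,0]$ and $\phi=-1$ on $]0,1]$. Then $R(u)=\,]u,1]$ for $u\le0$ and $R(u)=[-1,u[$ for $u>0$. Let $v\in R(u)$. If $u\neq0$, then $v\in R(y)$ for all $y$ near $u$. If $u=0$, then $R(y)$ contains $v$ for $y\le 0$ and contains $0$ for $y>0$. Hence (H9) holds, although $\phi$ has no fixed point. Thus (H8), which produces the continuous mapping $g$, cannot be omitted either.
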